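\documentclass[pre,amsmath,amssymb,onecolumn]{revtex4-1}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lower tail of the largest eigenvalue of Gaussian block band matrices,\\ and a solvable chain of Wigner and Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that the whole spectrum of a Gaussian block band matrix lies below a fixed level $2-\delta$, where $2$ is the spectral edge. The matrix has $n\times n$ real, complex or quaternion blocks indexed by a cube of side $L$ in $\Z^d$, and its variance profile is translation invariant, irreducible and of finite range. As $n$ and $L$ tend to infinity, at arbitrary relative speeds, the probability decays exponentially in $n^2L^d$. We prove that for small $\delta$ the upper and lower decay rates are of order $\delta^{3-d/4}$ if $d\le3$. They are asymptotic to an explicit multiple of $\delta^2/\ln(1/\delta)$ if $d=4$, and of $\delta^2$ if $d\ge5$. The third-order transition of the classical ensembles is thus lost in every dimension $d\ge1$. For block tridiagonal matrices with equal variances we compute the rate exactly, at every level and in all three symmetry classes. The solution rests on a chain of Wigner and Wishart matrices whose transfer operator commutes with a sextic matrix oscillator.
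\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}

A basic question about a random matrix is how likely it is that all its eigenvalues lie below a level $E$ inside the typical spectrum. For $E=0$ this is the question whether a critical point of a random landscape is stable~\cite{AE,MMW}. For an $N\times N$ Gaussian Wigner matrix with Dyson index $\beta$ and limiting spectrum $[-2,2]$, the probability is $\exp[-\frac\beta2N^2\Psi(E)+o(N^2)]$, and $\Psi$ is known explicitly~\cite{BG,BDG,DM}. In particular $\Psi(0)=\frac12\ln3$ and $\Psi(2-\delta)\sim\delta^3/12$. The cubic law signals a third-order phase transition. It is shared by Wishart matrices~\cite{VMB} and by a large class of Coulomb gases~\cite{MS,CFLV}. These results all start from an explicit joint density of eigenvalues.

Kumar~\cite{Kumar} studied such densities for sums, products and ratios of complex Wigner and Wishart matrices; see also Refs.~\cite{CKW,FIL}. He asked about the extreme eigenvalues of composite ensembles, their large-dimension limits, and their real and quaternion versions, for which no group integral is available. If his operations are repeated many times, they produce the Schur complements of a block tridiagonal matrix. This is the one-dimensional case of Wegner's orbital model~\cite{Wegner}, a standard random band matrix. It leads us to ask what becomes of the cubic law when the matrix has spatial structure.

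Typical edge fluctuations of band matrices have been studied by Silvestrov~\cite{Silvestrov}, Sodin~\cite{Sodin}, and Liu and Zou~\cite{LZ}, in whose work dimension four also plays a special role. The density of states of a related continuum wire was recently found exactly~\cite{FLD}. Large deviations of the largest eigenvalue to the \emph{outside} of the spectrum are understood for matrices with a variance profile~\cite{Husson} and for sums, products and polynomials~\cite{MP,GHR}. Deviations to the inside are collective, and less is known. When the band width is comparable to the matrix size there is a general upper bound for the spectral measure~\cite{Guionnet02}, and matrix chains of fixed length obey a variational principle~\cite{Guionnet04}. We know of no earlier determination of the order of the transition, or of the rate function, for a band that is narrow compared with the matrix.

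We obtain both here, for Gaussian block band matrices with $\beta=1,2,4$. Theorem~\ref{T1} treats translation-invariant, irreducible profiles of finite range on $\Z^d$. It shows that the exponent $3$ is replaced by $\max(3-d/4,2)$, with a logarithmic correction at $d=4$, and it gives the sharp constant for $d\ge4$. Theorem~\ref{T2} gives the entire rate function for the block tridiagonal matrix with equal variances. Throughout, the level $E$ is fixed while the matrix grows, and only afterwards sent to the edge.

Several ingredients are borrowed. Theorem~\ref{T1} uses a Gaussian inequality for convex functions~\cite{PV,Chen}, adapted drifts for matrix Brownian motion in the spirit of Ref.~\cite{BCG}, and the completion of squares behind Lehner's norm formula~\cite{Lehner}. Theorem~\ref{T2} uses the Schur complement recursion familiar from localization theory~\cite{Schenker}, the device of a commuting differential operator~\cite{Slepian}, and the large-$n$ ground state of matrix quantum mechanics~\cite{BIPZ}.

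Section~\ref{Sec2} defines the ensembles and collects the tools. Sections~\ref{Sec3} and~\ref{Sec4} contain the two theorems, and Sec.~\ref{Sec7} lists what remains open. Three auxiliary derivations are placed in the Appendices.

\section{Block band ensembles}
\label{Sec2}

Matrix entries are real, complex or quaternion for $\beta=1,2,4$. We write $\tr$ for the real part of the trace. The determinant of a self-adjoint matrix is the product of its eigenvalues.

A \emph{profile} is a symmetric probability distribution $S$ on $\Z^d$ whose support is finite and generates $\Z^d$. Put $S_{xy}=S(x-y)$ and $\Lambda=\{1,\dots,L\}^d$. Let $H$ be a self-adjoint matrix with $n\times n$ blocks $H_{xy}$, $x,y\in\Lambda$. The blocks with $S_{xy}=0$ vanish, and the others have the density
\begin{equation}
\label{density}
\mathcal P(H)\propto\exp\Big(-\frac{\beta n}{4}\sum_{x,y}\frac{\tr H_{xy}H_{xy}^*}{S_{xy}}\Big).
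\end{equation}
For large $n$ and $L$ the eigenvalues follow the semicircle law on $[-2,2]$. Let $F_L(E)=\mathbb P(\lambda_{\max}(H)\le E)$, and define
\begin{equation}
\label{rates}
\Psi^-(E)=\liminf\frac{-2\ln F_L(E)}{\beta n^2L^d},\qquad
\Psi^+(E)=\limsup\frac{-2\ln F_L(E)}{\beta n^2L^d}.
\end{equation}
The limits are taken as $\min(n,L)\to\infty$, with no relation between $n$ and $L$.

For the random walk with steps $S$, put $p_k=(S^k)_{00}$ and $\bar p_k=\max_x(S^k)_{0x}$. The local central limit theorem gives
\begin{equation}
\label{walk}
\bar p_k\le C(k+1)^{-d/2},\qquad p_{2k}\ge c(k+1)^{-d/2}.
\end{equation}
Let $\Pi_x$ be the projection on block $x$, and write $S\circ M=\sum_{x,y}S_{xy}\Pi_xM\Pi_y$.

We need the limit of large blocks. Let $H(t)$, $0\le t\le1$, be the matrix Brownian motion for which $H(1)$ has the law~\eqref{density}, with $\Lambda$ replaced for the moment by a discrete torus $\mathbb T$. Its limit acts on the direct sum of the spaces $L^2([0,1]^k)$ over all sequences $\mathbf x=(x_0,\dots,x_k)$ in $\mathbb T$, $k\ge0$. On this space $\Pi_x$ projects on the sequences with $x_0=x$, and
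\begin{equation}
\ell_t(\mathbf x\otimes f)=\sum_x\sqrt{S_{xx_0}}\;(x,\mathbf x)\otimes(1_{[0,t]}\otimes f),\qquad h_t=\ell_t+\ell_t^*.
\end{equation}
The definition gives
\begin{equation}
\label{ccr}
\ell_t^*\Pi_x\ell_{t'}=\min(t,t')\sum_yS_{xy}\Pi_y .
\end{equation}
Let $\tau_x$ be the expectation in the one-point sequence $(x)$, and let $\tau$ be the average of $\tau_x$ over $\mathbb T$.

We use the following known facts. If $f$ is a real noncommutative polynomial in the $\Pi_x$ and finitely many $H(t)$, then, in probability as $n\to\infty$,
\begin{equation}
\label{strong}
n^{-1}\tr\Pi_xf(H)\to\tau_x(f(h)),\qquad \|f(H)\|\le\|f(h)\|+o(1).
\end{equation}
The first limit also holds in mean~\cite{Shlyakhtenko}. The second statement follows from the strong asymptotic freeness of the Gaussian blocks~\cite{HT,Schultz}. In particular $\tau$ is a trace on the algebra generated by the $h_t$ and $\Pi_x$. A block of $f(H)$ depends only on nearby blocks of $H$. We always take $\mathbb T$ so large that it cannot be told from $\Z^d$ at the distances involved, so that Eq.~\eqref{strong} applies locally on $\Z^d$.

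Let $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ be the orthonormal polynomials of the semicircle law. Since $\ell_t^*\ell_t=t$, their three-term recurrence gives
\begin{equation}
W_k(t):=t^{k/2}U_k(h_t/\sqrt t)=\sum_{j=0}^k\ell_t^{\,j}(\ell_t^*)^{k-j}.
\end{equation}
We have
\begin{align}
\label{orth}
\tau\big[W_k(t)\,(S\circ W_{k'}(t'))\big]&=\delta_{kk'}\min(t,t')^k\,p_{k+1},\\
\label{norm}
\|S\circ W_k(t)\|&\le t^{k/2}\sum_{j=0}^k\sqrt{\bar p_j\,\bar p_{k-j}} .
\end{align}
Indeed, $W_k(t)$ acts on a one-point sequence as $\ell_t^k$, so Eq.~\eqref{orth} follows by iterating Eq.~\eqref{ccr}. The same iteration gives $\|\Pi_x\ell_t^{\,j}\|^2=t^j\bar p_j$. Together with the Schur test $\|S\circ M\|\le\max_{x,y}\|\Pi_xM\Pi_y\|$, this proves Eq.~\eqref{norm}.

Our last tool concerns a convex Lipschitz function $\varphi$ of a Gaussian vector. For $s\ge0$,
\begin{equation}
\label{convex}
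\mathbb P(\varphi\le\E\varphi-s)\le\exp\Big(-\frac{s^2}{2\Var\varphi}\Big).
\end{equation}
This is the inequality of Paouris and Valettas~\cite{PV} in its sharp form~\cite{Chen}. A short proof is recalled in Appendix~\ref{AppA}.

\section{Arbitrary profile and dimension}
\label{Sec3}

The transition is governed by the sum
\begin{equation}
B(K)=\sum_{1\le k\le K}k\,p_k .
\end{equation}

\begin{theorem}
\label{T1}
Let $S$ be a profile on $\Z^d$, $d\ge1$, and let $\beta\in\{1,2,4\}$.

(a) If $d\le3$, there are $c,C,\delta_0>0$, depending only on $S$, such that for $0<\delta<\delta_0$
\begin{equation}
c\,\delta^{3-d/4}\le\Psi^-(2-\delta)\le\Psi^+(2-\delta)\le C\,\delta^{3-d/4}.
\end{equation}

(b) If $d\ge4$, then as $\delta\downarrow0$
\begin{equation}
\label{sharp}
\Psi^\pm(2-\delta)\sim\frac{\delta^2}{2B(\delta^{-1/2})}.
\end{equation}
\end{theorem}

For $d\ge5$ the sum $B(\infty)$ is finite. For $d=4$ the local central limit theorem turns the right side of Eq.~\eqref{sharp} into $4\pi^2\sqrt{\det\Sigma}\;\delta^2/\ln(1/\delta)$, where $\Sigma$ is the covariance matrix of $S$. By monotonicity the theorem also gives $\Psi^\pm(E)=0$ for $E\ge2$.

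\subsection{Matrix model and probability density}

To bound $F_L$ from below we build $H$ as a Brownian motion and steer it. Let $H(t)$ be defined on all of $\Z^d$, so that $H$ is the restriction $H(1)_\Lambda$. Fix $\kappa>0$, $T=1-\varepsilon\in[\frac12,1)$, and positive integers $I,K$. Put $t_i=iT/I$, and for $0\le i<I$ define
\begin{equation}
\label{drift}
\Delta_i=H(t_{i+1})-H(t_i),\qquad
Q_i=\sum_{k<K}(k+1)\,t_i^{k/2}U_k\big(H(t_i)/\sqrt{t_i}\big),\qquad
V=\frac{\kappa T}{I}\sum_{i<I}S\circ Q_i .
\end{equation}
Each $Q_i$ is a polynomial in $H(t_i)$, and $Q_0=1$.

Subtract $(\kappa T/I)(S\circ Q_i)_\Lambda$ from $\Delta_i$ for every $i$. This map involves finitely many blocks. It is triangular, because $Q_i$ depends only on earlier increments, and so it is a bijection with unit Jacobian. Changing variables in the Gaussian density gives
\begin{equation}
\label{tilt}
F_L(E)=\E\Big[\mathbf 1\{(H(1)-V)_\Lambda\le E\}\;e^{\beta n^2\Xi/2}\Big],
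\end{equation}
where
\begin{equation}
\label{Xi}
\Xi=\sum_{i<I}\sum_{x,y\in\Lambda}\frac1n\tr\Big[\kappa(\Delta_i)_{xy}(Q_i)_{yx}-\frac{\kappa^2T}{2I}S_{xy}(Q_i)_{xy}(Q_i)_{yx}\Big].
\end{equation}

\subsection{Eigenvalue statistics}

\emph{Step 1: the drift moves the edge.} Let $V$ also denote the operator obtained from Eq.~\eqref{drift} by writing $h_t$ for $H(t)$. Put $G=(1+T-h_T)^{-1}$. The generating function $\sum_kz^kU_k(x)=(1-zx+z^2)^{-1}$ and its derivative give
\begin{equation}
G=\sum_kW_k(T),\qquad \varepsilon G^2=\sum_k(k+1)W_k(T).
\end{equation}
Hence $\tau(G)=\varepsilon\tau(G^2)=1$. Also $G^{-1}\ge(1-\sqrt T)^2\ge\varepsilon^2/4$. By Eq.~\eqref{orth},
\begin{equation}
\varepsilon\,\tau(G^2V)=\kappa B',\qquad B'=\frac TI\sum_{i<I}\sum_{k<K}(k+1)^2t_i^k\,p_{k+1}.
\end{equation}
The number $B'$ is at most $B_T:=\sum_{k\ge1}kT^kp_k$, and it tends to $B_T$ as $I,K\to\infty$. Since $(T/I)\sum_it_i^{k/2}\le2T^{k/2}/(k+2)$, Eq.~\eqref{norm} gives
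\begin{equation}
\label{M}
\|V\|\le M:=2\kappa\Big(\sum_{j\ge0}T^{j/2}\sqrt{\bar p_j}\Big)^2 .
\end{equation}

Suppose that $8M\le\varepsilon^2$. Then $R=(G^{-1}+V)^{-1}$ satisfies $0<R\le8/\varepsilon^2$. From $R=G-GVG+GVRVG$ we get
\begin{equation}
\varepsilon\,\tau(R)\le\varepsilon-\kappa B'+8M^2/\varepsilon^2 .
\end{equation}
The last increment of the Brownian motion converts this bound on a trace into a bound on the spectrum. Let $\ell=\ell_1-\ell_T$. By Eq.~\eqref{ccr}, $\ell_t^*\Pi_x\ell=0$ for $t\le T$. Any polynomial $f$ in the $\Pi_x$ and the $h_t$, $t\le T$, can be ordered with all $\ell_t^*$ to the right of all $\ell_t$. It follows that $\ell^*f\ell=\varepsilon\sum_{x,y}S_{xy}\tau_x(f)\Pi_y$. The operator $R$ is a norm limit of such polynomials and is translation invariant, so $\ell^*R\ell=\varepsilon\tau(R)$. Therefore
\begin{equation}
0\le(R^{-1}-\ell)^*R\,(R^{-1}-\ell)=1+T+\varepsilon\tau(R)-(h_1-V).
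\end{equation}
We conclude that
\begin{equation}
\label{edge}
h_1-V\le E_1:=2-\kappa B'+8M^2/\varepsilon^2 .
\end{equation}

\emph{Step 2: return to finite matrices.} Fix a small $\eta>0$ and an integer $r$ much larger than the range of $S$. For $z\in\Z^d$ let $\mathcal G_z$ be the event that both of the following hold.

(i) The restriction of $H(1)-V$ to the cube $z+\{1,\dots,r\}^d$ is at most $E_1+\eta$ and has norm at most $3$.

(ii) For $x=z$ and all $i,y$, the summand in Eq.~\eqref{Xi} is within $\eta$ of its limit as $n\to\infty$.

By Eqs.~\eqref{strong} and~\eqref{edge}, $\mathbb P(\mathcal G_z)\to1$, and this probability does not depend on $z$. Each $\mathcal G_z$ involves only blocks within a fixed distance of $z$. The Lov\'asz local lemma~\cite{AS} therefore shows that, once $n$ is large, any $m$ of these events hold together with probability at least $2^{-m}$. We impose them for the $(L+2r)^d$ sites in the $r$-neighborhood of $\Lambda$.

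Sum the restrictions in (i) over $z$ and divide by $r^d$. On $\Lambda$ the result is at most $E_1+\eta$, and its blocks are those of $H(1)-V$ multiplied by $1-O(1/r)$. Since $H(1)-V$ has the range of $S$ and blocks of norm at most $3$,
\begin{equation}
(H(1)-V)_\Lambda\le E_1+\eta+C/r .
\end{equation}
In Eq.~\eqref{Xi} the first term has limit zero. The second is nonpositive, and by Eq.~\eqref{orth} its limits sum over $i$ and all $y$ to $-\kappa^2B'/2$. Thus (ii) gives $\Xi\ge-L^d(\kappa^2B'/2+CI\eta)$.

Insert these bounds in Eq.~\eqref{tilt}. The factor $2^{-(L+2r)^d}$ is negligible on the scale $n^2L^d$. Letting $\eta\to0$, $r\to\infty$ and then $I,K\to\infty$, we obtain
\begin{equation}
\label{upper}
\Psi^+(E)\le\tfrac12\kappa^2B_T\quad\text{whenever}\quad 8M\le\varepsilon^2\quad\text{and}\quad E>2-\kappa B_T+8M^2/\varepsilon^2 .
\end{equation}

\emph{Step 3: choice of parameters.} Take $E=2-\delta$ and $\kappa=(1+\theta)\delta/B_T$ with $0<\theta\le1$. The conditions in Eq.~\eqref{upper} become $8M\le\varepsilon^2$ and $8M^2<\theta\delta\varepsilon^2$. The conclusion becomes
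\begin{equation}
\Psi^+(2-\delta)\le\frac{(1+\theta)^2\delta^2}{2B_T}.
\end{equation}

For $d\le3$, Eq.~\eqref{walk} gives $B_T\asymp\varepsilon^{d/2-2}$, and the squared sum in Eq.~\eqref{M} is $O(\varepsilon^{d/2-2})$. Thus $M\le C\delta$, with $C$ independent of $\varepsilon$. Both conditions hold for $\theta=1$ and $\varepsilon$ a large constant multiple of $\sqrt\delta$. This proves the upper bound in (a).

For $d\ge4$ take $\varepsilon=\sqrt\delta\,\ln^2(1/\delta)$. Now Eq.~\eqref{walk} gives $M\le C\delta\ln(1/\delta)$, so both conditions hold for any fixed $\theta$ and small $\delta$. Moreover $B_T\sim B(\delta^{-1/2})$. For $d\ge5$ both sums tend to $B(\infty)$. For $d=4$ they are of order $\ln(1/\delta)$ and differ by $O(\ln\ln(1/\delta))$, because $kp_k\le C/k$. Letting $\theta\to0$ proves the upper bound in (b).

\emph{Step 4: the opposite inequality.} Restrictions of $H$ to disjoint cubes are independent, and restriction does not increase $\lambda_{\max}$. Hence
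\begin{equation}
\label{submult}
F_L\le F_{L_0}^{\lfloor L/L_0\rfloor^d}.
\end{equation}
It therefore suffices to consider a cube of side $L_0$, and to let first $n$ and then $L_0$ tend to infinity.

Put $N=nL_0^d$. For $0<\vartheta^2<\delta$ let $\alpha\asymp\vartheta^3$ be the semicircle mass of $[2-\vartheta^2,2]$. Let $\varphi(H)$ be the average of the $\lceil\alpha N\rceil$ largest eigenvalues, and let $Z(H)$ be a projection on corresponding eigenvectors. By Ky Fan's principle $\varphi$ is convex and Lipschitz, with gradient $Z/\lceil\alpha N\rceil$ almost everywhere. It satisfies $\varphi\le\lambda_{\max}$ and $\E\varphi\ge2-\vartheta^2-o(1)$. By Eq.~\eqref{varformula},
\begin{equation}
\Var\varphi=\frac{2}{\beta n\lceil\alpha N\rceil^2}\int_0^1\E\tr\big[Z(H)\,(S\circ Z(H^t))\big]\,dt,
\end{equation}
where $H^t$ is a copy of $H$ having correlation $t$ with $H$. We may take $H=H(1)$ and $H^t=H(t^2)/t$.

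Expand the indicator of $[2-\vartheta^2,2]$ as $\sum_kc_kU_k$. By the semicircle law and the convergence of moments,
\begin{equation}
N^{-1}\E\tr\Big(Z(H)-\sum_{k<K}c_kU_k(H)\Big)^2\to\sum_{k\ge K}c_k^2 .
\end{equation}
The map $M\mapsto S\circ M$ contracts the Hilbert--Schmidt norm. We may therefore replace $Z$ by this polynomial, apply Eq.~\eqref{orth} at the sites away from the boundary, and let $K\to\infty$. The $k$th term carries the factor $t^{-k}(t^2)^k=t^k$, so
\begin{equation}
\frac{\beta nN}{2}\Var\varphi\to\sum_{k\ge0}\frac{c_k^2}{\alpha^2}\,\frac{p_{k+1}}{k+1}\le B(1/\vartheta)+C\vartheta^{d/2-2}.
\end{equation}
In the last step we used $|c_k|\le(k+1)\alpha$ for $k+1\le1/\vartheta$. For the other terms we used $\sum_kc_k^2=\alpha$ and Eq.~\eqref{walk}. Equation~\eqref{convex} now yields
\begin{equation}
\Psi^-(2-\delta)\ge\frac{(\delta-\vartheta^2)^2}{2\,[B(1/\vartheta)+C\vartheta^{d/2-2}]}.
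\end{equation}

Take $\vartheta^2=\theta\delta$ with $0<\theta<1$. For $d\le3$ and $\theta=\frac12$ the denominator is $O(\delta^{d/4-1})$. For $d\ge4$ and any fixed $\theta$ it is asymptotic to $2B(\delta^{-1/2})$, and we let $\theta\to0$. This completes the proof of Theorem~\ref{T1}.

\section{Chain of Wigners and Wisharts}
\label{Sec4}

We now take $d=1$ and $S(-1)=S(0)=S(1)=\frac13$. Up to scale, $H$ is then a Gaussian Wigner matrix with everything outside three block diagonals erased. For $E<2$ let $\zeta(E)>0$ be the number for which
\begin{equation}
\label{rho}
\rho_E(x)=\frac1{6\pi}\sqrt{\Big(\frac{\zeta}{x}-12-(x-3E)^2\Big)_+},\qquad x>0,
\end{equation}
is a probability density. It exists and is unique, because the total mass increases continuously and strictly from $0$ to $\infty$ with $\zeta$. Let $m(E)=\int x\rho_E(x)\,dx$. The mass and the mean are complete elliptic integrals.

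\begin{theorem}
\label{T2}
For this profile, $\beta\in\{1,2,4\}$ and every $E<2$, the two limits in Eq.~\eqref{rates} coincide and equal
\begin{equation}
\label{Psi}
\Psi(E)=\frac12\int_E^2\Big(\frac{\zeta(u)}{12}+m(u)-3u\Big)\,du .
\end{equation}
As $\delta\downarrow0$,
\begin{equation}
\label{const}
\Psi(2-\delta)\sim\frac{12^{3/4}(4+27r_*^2)\,\omega(r_*)}{231\,\pi}\;\delta^{11/4}.
\end{equation}
Here $\omega(r)=\int_{z_0}^\infty(z^3+z+r)^{-1/2}dz$, and $r_*$ is the unique real solution of $\re\int_{z_0}^{z_1}(z^3+z+r)^{1/2}dz=0$. The integral is along the segment from the real zero $z_0$ of the cubic to a nonreal zero $z_1$.
\end{theorem}

Numerically, $r_*\approx0.352$, the constant in Eq.~\eqref{const} is about $0.255$, and $\Psi(0)\approx1.78$. The probability that $H$ is positive definite is thus roughly $\exp(-0.89\,\beta n^2L)$. These values play no part in the proof.

\subsection{Matrix model and probability density}

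Put $a=\sqrt3E$ and $b=\beta n/2$. The matrix $\sqrt3H$ has diagonal blocks $A_j$ with density proportional to $e^{-b\tr A^2/2}$, and superdiagonal blocks $X_j$ with density proportional to $e^{-b\tr X^*X}$. The matrix $a-\sqrt3H$ is positive definite exactly when all its Schur complements $D_1,\dots,D_L$ are. They satisfy
\begin{equation}
\label{recursion}
D_1=a-A_1,\qquad Y_j=X_j^*D_j^{-1}X_j,\qquad D_{j+1}=a-Y_j-A_{j+1}.
\end{equation}
The recursion alternates two operations of the kind studied in Ref.~\cite{Kumar}: a ratio with a Wishart numerator, and the addition of a Wigner matrix.

By the invariance of $A_j$ and $X_j$, the spectra of $D_1,Y_1,D_2,\dots$ form a Markov chain. Its law is unchanged if $Y_j$ is replaced by $D_j^{-1/2}X_jX_j^*D_j^{-1/2}$, which has the same spectrum. Let $\mathsf G$ be the law of $A_j$ and $\mathsf W$ the law of $X_jX_j^*$. The two transitions are then
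\begin{equation}
(\det D)^b\,e^{-b\tr(D-1)Y}\,\mathsf W(dY),\qquad
e^{b\tr(a-Y)D'-\frac b2\tr(a-Y)^2}\,\mathsf G(dD').
\end{equation}
On the cone of positive definite matrices define the finite measures
\begin{equation}
w_0(dY)=e^{-b\tr[Y^2/2-(a+1)Y]}\,\mathsf W(dY),\qquad
w_1(dD)=(\det D)^be^{ab\tr D}\,\mathsf G(dD).
\end{equation}
Let $\mathcal K:L^2(w_0)\to L^2(w_1)$ have the kernel $e^{-b\tr DY}$. Multiplying the transitions gives, for $L\ge2$,
\begin{equation}
\label{transfer}
F_L(E)=e^{-bna^2L/2}\,\big\langle\phi,(\mathcal K^*\mathcal K)^{L-2}\phi'\big\rangle_{w_0},
\end{equation}
where $\phi(Y)=\int e^{-b\tr DY}w_1(dD)$, and $\phi'$ is the same integral without the factor $(\det D)^b$.

The kernel takes values in $(0,1]$, so $\mathcal K$ is Hilbert--Schmidt. By the Perron--Frobenius theorem its largest singular value $\sigma$ is simple, with positive unit vectors
\begin{equation}
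\mathcal K\Omega_0=\sigma\Omega_1,\qquad \mathcal K^*\Omega_1=\sigma\Omega_0 .
\end{equation}
Hence $F_L^{1/L}\to\Gamma:=e^{-bna^2/2}\sigma^2$ as $L\to\infty$ at fixed $n$. Since $\det D\le e^{\tr D}$, the functions $\phi,\phi'$ and the mass of $w_0$ are at most $e^{Cn^2}$, with $C$ depending on $a$. Equations~\eqref{submult} and~\eqref{transfer} give
\begin{equation}
\label{sandwich}
\Gamma^L\le F_L(E)\le e^{3Cn^2}\,\Gamma^{L-2}.
\end{equation}
It remains to find $\Gamma$ for large $n$.

We do this with a commuting differential operator, which needs no group integral. Up to constants, the Lebesgue densities of our two measures are
\begin{equation}
w_i(Z)=(\det Z)^{\nu_i}e^{-b\tr(Z^2/2-aZ)},\qquad \nu_0=\tfrac\beta2-1,\quad\nu_1=b.
\end{equation}
Let $q=1+\beta(n-1)/2$ and $\gamma_i=(q+\nu_i)/b$, so that $\gamma_0=1$ and $\gamma_1=2+O(1/n)$. Write $Z\bullet Z'=(ZZ'+Z'Z)/2$. With gradient and divergence taken for the inner product $\tr ZZ'$, define
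\begin{equation}
\mathcal A_if=b^{-2}w_i^{-1}\dv(w_i\,Z\bullet\nabla f)-\gamma_{1-i}(\tr Z)f .
\end{equation}
The linear map $D\mapsto D\bullet Y$ has trace $q\tr Y$. Applying $\mathcal A_1$ in the variable $D$ therefore gives
\begin{equation}
\label{commute}
\mathcal A_1e^{-b\tr DY}=\tr\big(DY^2+D^2Y-aDY-\gamma_1Y-\gamma_0D\big)\,e^{-b\tr DY}.
\end{equation}
Applying $\mathcal A_0$ in the variable $Y$ gives the same expression. This is the step that needs equal variances.

Let $\mathcal C$ be the class of functions that are smooth on the closed cone and whose derivatives of all orders grow at most polynomially. The operators $\mathcal A_i$ have polynomial coefficients and preserve $\mathcal C$. The ranges of $\mathcal K$ and $\mathcal K^*$ lie in $\mathcal C$.

For a vector field $Z\bullet\Phi(Z)$, with the entries of $\Phi$ in $\mathcal C$, integration by parts against $w_i$ produces no boundary term. To see this, insert a cutoff $\chi(s^{-1}\ln\det Z)$, where $\chi=0$ below $-2$ and $\chi=1$ above $-1$. Its derivative along the field is $s^{-1}\chi'\tr\Phi$, whose contribution vanishes as $s\to\infty$.

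Thus $\mathcal A_i$ is symmetric on $\mathcal C$, and Eq.~\eqref{commute} shows that $\mathcal A_0$ commutes with $\mathcal K^*\mathcal K$ there. Since $\sigma$ is simple, $\Omega_0$ is an eigenfunction of $\mathcal A_0$.

Now write $Y=X^*X$ with $X$ an unconstrained $n\times n$ matrix. Lebesgue measure in $X$ is mapped to a multiple of $(\det Y)^{\nu_0}dY$, and $|\nabla_Xf|^2=4\tr Y(\nabla f)^2$. So $\frac14\Delta_X$ acts on functions of $Y$ as $(\det Y)^{-\nu_0}\dv\big((\det Y)^{\nu_0}\,Y\bullet\nabla\big)$. We also have
\begin{equation}
(\det Y)^{-\nu_0}\dv\big((\det Y)^{\nu_0}(Y^2-aY)\big)=(2q+\nu_0)\tr Y-an(q+\nu_0)=b\,(\gamma_1\tr Y-an).
\end{equation}
Consequently $\psi(X)=\Omega_0(Y)\,e^{-\frac b2\tr(Y^2/2-aY)}$ is an eigenfunction of
\begin{equation}
\label{oscillator}
-\frac{1}{4b^2}\Delta_X+\tr v_n(X^*X),\qquad v_n(y)=\frac{y(y-a)^2}{4}+\frac{\gamma_1}{2}\,y .
\end{equation}
Being positive and square integrable, $\psi$ is the ground state of this sextic matrix oscillator. This holds for every $n$ and for all three values of $\beta$.

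\subsection{Eigenvalue statistics}

Let $v(y)=y(y-a)^2/4+y$ be the limit of $v_n$. For $a<2\sqrt3$ we have $v'>0$ on $[0,\infty)$. The following lemma is proved in Appendix~\ref{AppB}.

\begin{lemma}
\label{L1}
Let $a<2\sqrt3$, and let $X$ have density proportional to $\psi^2$. Then $\E\tr Y^3=O(n)$, and the empirical eigenvalue distribution of $Y=X^*X$ converges weakly, in probability, to
\begin{equation}
\label{TF}
\tilde\rho(y)=\frac1\pi\sqrt{\frac{(v_F-v(y))_+}{y}},
\end{equation}
where $v_F>0$ is fixed by normalization.
\end{lemma}

Let $\langle\cdot\rangle$ denote the average for the probability measure
\begin{equation}
\sigma^{-1}\,\Omega_1(D)\,e^{-b\tr DY}\,\Omega_0(Y)\,w_1(dD)\,w_0(dY).
\end{equation}
Its marginals are $\Omega_i^2w_i$, so Lemma~\ref{L1} describes $Y$. The kernel $\sqrt{w_1}\,e^{-b\tr DY}\sqrt{w_0}$ is an analytic Hilbert--Schmidt function of $a$. First-order perturbation theory for its simple top singular value gives
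\begin{equation}
\label{derivative}
\frac{1}{bn}\,\partial_a\ln\Gamma=\frac1n\langle\tr D+\tr Y\rangle-a .
\end{equation}
By the lemma, $n^{-1}\langle\tr Y\rangle\to\tilde m:=\int y\tilde\rho\,dy$.

To find $\langle\tr D\rangle$, note that $\nabla\ln\Omega_0(Y)$ is $-b$ times the conditional mean of $D$ given $Y$. For $f(y)=y$ or $f(y)=y/(y+\eta)$ with $\eta>0$, integration by parts against $\Omega_0^2w_0$ therefore gives
\begin{equation}
\label{SD}
\big\langle\dv f(Y)+\nu_0\tr Y^{-1}f(Y)\big\rangle=b\,\big\langle\tr(Y-a+2D)f(Y)\big\rangle .
\end{equation}
The same identity holds with $D$ and $Y$ exchanged and $\nu_1$ in place of $\nu_0$. For $f(y)=y$ it reads $\langle\tr(D^2-aD+2DY)\rangle=n\gamma_1$. As $\tr DY\ge0$, we get $\langle\tr D^2\rangle=O(n)$.

Next take $f(y)=y/(y+\eta)$ in Eq.~\eqref{SD}. In terms of the eigenvalues $y_i$ of $Y$, and for fixed $\eta$,
\begin{equation}
\dv f(Y)=\sum_if'(y_i)+\beta\sum_{i<j}\frac{f(y_i)-f(y_j)}{y_i-y_j}=\frac{\beta\eta}{2}\Big(\sum_i\frac1{y_i+\eta}\Big)^2+O(n).
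\end{equation}
Dividing Eq.~\eqref{SD} by $bn$, we find
\begin{equation}
\frac2n\langle\tr Df(Y)\rangle\to\eta\Big(\int\frac{\tilde\rho(y)\,dy}{y+\eta}\Big)^2-\int(y-a)f(y)\tilde\rho(y)\,dy .
\end{equation}
Now let $\eta\to0$. Since $\tilde\rho(y)\sim\pi^{-1}\sqrt{v_F/y}$ at the origin, the right side tends to $v_F-\tilde m+a$. By the Cauchy--Schwarz inequality and $\langle\tr D^2\rangle=O(n)$, the error in replacing $f$ by $1$ on the left is asymptotically at most $C[\int(1-f)^2\tilde\rho\,dy]^{1/2}$, which tends to zero. Hence $n^{-1}\langle\tr D\rangle\to(v_F-\tilde m+a)/2$, and
\begin{equation}
\label{limitder}
\frac{1}{bn}\,\partial_a\ln\Gamma\to\frac12\,(v_F+\tilde m-a).
\end{equation}
The substitution $x=\sqrt3\,y$, $\zeta=12\sqrt3\,v_F$ turns Eq.~\eqref{TF} into Eq.~\eqref{rho}. It turns Eq.~\eqref{limitder} into
\begin{equation}
\label{limitE}
\frac{1}{bn}\,\partial_E\ln\Gamma\to\frac12\Big(\frac{\zeta(E)}{12}+m(E)-3E\Big).
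\end{equation}

The inner product in Eq.~\eqref{transfer} is the Laplace transform, in $a$, of a positive measure. So $\ln\sigma$ is convex in $a$, and the average in Eq.~\eqref{derivative} is monotone. The left side of Eq.~\eqref{limitE} is therefore uniformly bounded on $[E,2-\delta]$, and we may integrate over this interval. At the upper end, Theorem~\ref{T1} with $L$ growing sufficiently fast gives
\begin{equation}
0\le\limsup_{n\to\infty}\frac{-\ln\Gamma(2-\delta)}{bn}\le\Psi^+(2-\delta)\le C\delta^{11/4}.
\end{equation}
Letting $\delta\to0$ shows that $-(bn)^{-1}\ln\Gamma(E)$ converges to the right side of Eq.~\eqref{Psi}. By Eq.~\eqref{sandwich} this proves Eq.~\eqref{Psi}, for any relative growth of $n$ and $L$. The asymptotic formula~\eqref{const} is derived in Appendix~\ref{AppC}.

As a check, at $E=2$ one finds $\zeta=64$, $\rho_2(x)=(4-x)^{3/2}/(6\pi\sqrt x)$ and $m=2/3$. The integrand of Eq.~\eqref{Psi} thus vanishes at the edge of the semicircle, as it must.

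\section{Conclusion and Outlook}
\label{Sec7}

For Gaussian block band matrices, the cost of pushing the spectral edge inward by a small amount $\delta$ is of order $\delta^2/B(\delta^{-1/2})$. A single Wigner block corresponds to $p_k=1$, for which this expression is the classical $\delta^3$. On a lattice the return probabilities decay, and the exponent drops to $11/4$, $5/2$ and $9/4$ in one, two and three dimensions. Above four dimensions it equals $2$. For the chain with equal variances the whole rate function follows from the ground state of a matrix oscillator.

Several questions remain open. Outside the solvable chain we have not shown that $\Psi^-=\Psi^+$ at a fixed level. For $d\le3$ and a general profile we have not identified the constant. We expect it to be $\sqrt{\det\Sigma}$ times a universal number, which for $d=1$ would then be fixed by Eq.~\eqref{const}. We have also not treated non-Gaussian entries, profiles without block structure, or levels that approach the edge as $n$ grows.

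\appendix

\section{Convex functions}
\label{AppA}

Let $B_t$ be a standard Brownian motion in a Euclidean space, and let $\varphi$ be convex and Lipschitz. Put $m_t=\E[\nabla\varphi(B_1)\,|\,\mathcal F_t]$. The Clark--Ocone formula $\varphi(B_1)=\E\varphi+\int_0^1m_t\cdot dB_t$ gives
\begin{equation}
\label{varformula}
\Var\varphi=\int_0^1\E|m_t|^2\,dt=\int_0^1\E\big[\nabla\varphi(B_1)\cdot\nabla\varphi(B_1^t)\big]\,dt,
\end{equation}
where $B_1^t$ is a copy of $B_1$ having correlation $t$ with it. The variational formula of Bou\'e, Dupuis and Borell~\cite{BD} states that
\begin{equation}
-\ln\E e^{-\theta\varphi(B_1)}=\inf_u\E\Big[\theta\varphi\Big(B_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1|u_t|^2dt\Big],
\end{equation}
where $u$ ranges over adapted square-integrable processes. For $\theta>0$, convexity bounds the expectation on the right from below by
\begin{equation}
\theta\,\E\varphi+\E\int_0^1\big(\theta\,m_t\cdot u_t+\tfrac12|u_t|^2\big)\,dt\ \ge\ \theta\,\E\varphi-\tfrac12\theta^2\Var\varphi .
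\end{equation}
Markov's inequality with $\theta=s/\Var\varphi$ gives Eq.~\eqref{convex}.

\section{Matrix oscillator}
\label{AppB}

We prove Lemma~\ref{L1}. For $\beta=2$ it is the Thomas--Fermi law for free fermions, as in Ref.~\cite{BIPZ}. The argument below applies to all three classes.

Let $s_i$ be the singular values of $X$, and let $\mu=\frac1{2n}\sum_i(\delta_{s_i}+\delta_{-s_i})$. For a probability density $\varsigma$ on the real line put
\begin{equation}
\mathcal E(\varsigma)=\frac{\pi^2}{3}\int\varsigma^3\,ds+\int v(s^2)\,\varsigma\,ds,
\end{equation}
and put $\mathcal E=\infty$ for measures without a density. This functional is strictly convex. Its unique minimizer is $\varsigma_*(s)=\pi^{-1}\sqrt{(v_F-v(s^2))_+}$, whose image under $s\mapsto s^2$ is $\tilde\rho$.

For any normalized positive wave function $\psi$, let $\xi=-b^{-1}\nabla\ln\psi$. Its energy in Eq.~\eqref{oscillator}, divided by $n$, is
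\begin{equation}
\label{energy}
\E\Big[\frac{|\xi|^2}{4n}+\int v_n(s^2)\,d\mu\Big],
\end{equation}
where the expectation is taken with density $\psi^2$. For an odd function $f$, let $f(X)$ be obtained from $X$ by applying $f$ to the singular values.

\emph{Upper bound.} Since $v'>0$, we have $\varsigma_*(s)=\sqrt{s_0^2-s^2}$ times a function analytic near $[-s_0,s_0]$, for some $s_0>0$. So $f_*(s)=2\,\mathrm{p.v.}\!\int\varsigma_*(t)\,dt/(s-t)$ is smooth on $[-s_0,s_0]$. Extend it continuously with slope $1$ outside this interval. As a trial state take
\begin{equation}
\psi^2\propto\exp\Big(-\beta n\sum_i\int_0^{s_i}f_*(s)\,ds\Big),
\end{equation}
for which $\xi=f_*(X)$. The singular values form a log-gas, with Jacobian $\prod_{i<j}|s_i^2-s_j^2|^\beta\prod_is_i^{\beta-1}$.

The density $\varsigma_*$ satisfies the equilibrium equation of this gas on its support by construction. It satisfies the equilibrium inequality outside, because $\int\varsigma_*(t)\,dt/(s-t)$ decreases for $s>s_0$ while $f_*$ increases. The law of large numbers for log-gases~\cite{HP} gives $\mu\to\varsigma_*$, and all moments converge because the potential grows quadratically. The energy~\eqref{energy} therefore tends to $\int[\frac14f_*^2+v(s^2)]\varsigma_*\,ds$. This equals $\mathcal E(\varsigma_*)$, by the identity
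\begin{equation}
\label{cube}
\int(\re g)^2\,\varsigma\,ds=\frac{\pi^2}{3}\int\varsigma^3\,ds .
\end{equation}
Here $g$ is the boundary value of the Cauchy transform of a regular density $\varsigma$, and Eq.~\eqref{cube} is the imaginary part of $\int g^3\,ds=0$.

The ground state thus has energy at most $n[\mathcal E(\varsigma_*)+o(1)]$. In particular it satisfies $\E\tr Y^3=O(n)$, and the laws of $\mu$ are tight.

\emph{Lower bound.} Let $f$ be an odd real rational function that vanishes at infinity and has no real poles. Then
\begin{align}
\nonumber
\dv f(X)&=\sum_i\Big[f'(s_i)+(\beta-1)\frac{f(s_i)}{s_i}\Big]+\beta\sum_{i<j}\sum_\pm\frac{f(s_i)\pm f(s_j)}{s_i\pm s_j}\\
&=\beta n^2\iint\frac{f(s)-f(t)}{s-t}\,d\mu(s)\,d\mu(t)+O(n).
\end{align}
Define the bounded, weakly continuous functional
\begin{equation}
J_f(\mu)=2\iint\frac{f(s)-f(t)}{s-t}\,d\mu(s)\,d\mu(t)-\int f^2\,d\mu .
\end{equation}
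Take finitely many such functions $f_1,\dots,f_k$ and a number $\theta>0$. Let $\chi_j$ be weights proportional to $e^{\theta J_{f_j}(\mu)}$ with sum $1$, and let $\Phi=\sum_j\chi_jf_j(X)$.

We have $|\xi|^2\ge2\,\xi\cdot\Phi-|\Phi|^2$ and $|\Phi|^2\le\sum_j\chi_j|f_j(X)|^2$. Integration by parts gives $\E\,\xi\cdot\Phi=(\beta n)^{-1}\E\dv\Phi$. Derivatives of the weights contribute only $O(1)$ to $\dv\Phi$, since $\partial J_f/\partial s_i=O(1/n)$. Thus
\begin{equation}
\frac1n\E|\xi|^2\ge\E\sum_j\chi_jJ_{f_j}(\mu)-o(1)\ge\E\max_jJ_{f_j}(\mu)-\frac{\ln k}{\theta}-o(1).
\end{equation}
Let $\mu_\infty$ be a subsequential limit in law of $\mu$ in the ground state. The supremum $J=\sup_fJ_f$ of continuous functions on a separable metric space equals the supremum over a countable subfamily. By monotone convergence, the lower limit of Eq.~\eqref{energy} along the subsequence is at least
\begin{equation}
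\E\Big[\tfrac14J(\mu_\infty)+\int v(s^2)\,d\mu_\infty\Big].
\end{equation}

It remains to show that the bracket is at least $\mathcal E(\mu_\infty)$. This is Voiculescu's formula for the free Fisher information~\cite{Voiculescu}, and we recall the argument. Let $\mu$ be symmetric with $J(\mu)<\infty$, and let $g$ be its Cauchy transform. The Riesz theorem gives an odd $u\in L^2(\mu)$ with $\|u\|^2=J(\mu)$ and
\begin{equation}
\int\frac{u(s)\,d\mu(s)}{z-s}=g(z)^2 .
\end{equation}
The even part of $1/(z-s)$ contributes to neither side. Let $P_\eta$ be the Poisson kernel and $\varsigma_\eta=P_\eta*\mu$. Taking imaginary parts at height $\eta$ gives $P_\eta*(u\mu)=2(\re g)\,\varsigma_\eta$. By the Cauchy--Schwarz inequality, $4(\re g)^2\varsigma_\eta\le P_\eta*(u^2\mu)$. Integrating and using Eq.~\eqref{cube}, we get $\frac{4\pi^2}{3}\int\varsigma_\eta^3\le J(\mu)$. As $\eta\to0$, this shows that $\mu$ has a density obeying the same bound.

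Combining the two bounds gives $\E\,\mathcal E(\mu_\infty)\le\mathcal E(\varsigma_*)$. Hence $\mu_\infty=\varsigma_*$ almost surely, which proves the lemma.

\section{Expansion at the edge}
\label{AppC}

Let $|E|<2$, and regard $\zeta>0$ as a free parameter. The cubic $\zeta-12x-x(x-3E)^2$ is strictly decreasing. It has one real zero $x_0>0$ and one zero $x_1$ in the upper half-plane. Continue
\begin{equation}
\phi(x)=\sqrt{\zeta/x-12-(x-3E)^2}
\end{equation}
from $(0,x_0)$ to the upper half-plane slit along the segment $[x_0,x_1]$. It is imaginary on the real axis outside $[0,x_0]$, and it has opposite values on the two sides of the slit. At infinity,
\begin{equation}
\phi(x)=i\Big[x-3E+\frac6x+\frac{18E-\zeta/2}{x^2}+O(x^{-3})\Big].
\end{equation}
Integrate $\phi$ and $x\phi$ around the boundary of the slit half-plane and take real parts. This gives
\begin{equation}
\label{periods}
\int\rho_E\,dx-1=-\frac1{3\pi}\re\int_{x_0}^{x_1}\phi\,dx,\qquad
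\frac{\zeta}{12}+\int x\rho_E\,dx-3E=-\frac1{3\pi}\re\int_{x_0}^{x_1}x\,\phi\,dx .
\end{equation}
On the slit we use the side adjacent to $(0,x_0)$.

Put $g=3(4-E^2)$, $x=2E-\sqrt g\,z$ and $\zeta=2E^3+24E+g^{3/2}r$. The cubic becomes $g^{3/2}y^2$, where $y^2=z^3+z+r$ and $y$ is continued from its positive values on $z>z_0$. Let
\begin{equation}
J_k(r)=\re\int_{z_0}^{z_1}z^ky\,dz,\qquad I_k(r)=\re\int_{z_0}^{z_1}\frac{z^k\,dz}{y}.
\end{equation}
The same contour argument gives $2I_0=\omega$. Hence $J_0'=I_0/2=\omega/4>0$. Since $\omega(r)\asymp|r|^{-1/6}$ for large $|r|$, the function $J_0$ increases from $-\infty$ to $\infty$ and has exactly one zero $r_*$.

As $E\uparrow2$ with $r$ bounded, $\sqrt x\to2$ on the slit. The first expression in Eq.~\eqref{periods} is then $g^{5/4}[J_0(r)+o(1)]/(6\pi)$. It increases with $r$, so the value of $r$ that normalizes $\rho_E$ tends to $r_*$. For that value the first integral in Eq.~\eqref{periods} vanishes, and we may replace $x$ by $x-2E$ in the second. Thus
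\begin{equation}
\label{edgeder}
-\Psi'(E)=-\frac{g^{7/4}}{12\pi}\,[J_1(r_*)+o(1)].
\end{equation}

Since $y$ vanishes at both endpoints, the differentials of $y$, $zy$ and $z^2y$ integrate to zero. This gives
\begin{equation}
3I_2+I_0=0,\qquad5I_3+3I_1+2rI_0=0,\qquad7I_4+5I_2+4rI_1=0 .
\end{equation}
Therefore $J_0=(2I_1+3rI_0)/5$ and $J_1=(9rI_1-2I_0)/21$. At $r_*$ we have $I_1=-3r_*I_0/2$, so
\begin{equation}
J_1(r_*)=-\frac{(4+27r_*^2)\,\omega(r_*)}{84}.
\end{equation}
For $E=2-\delta$ we have $g\sim12\delta$, and integration of Eq.~\eqref{edgeder} gives Eq.~\eqref{const}. This completes the proof of Theorem~\ref{T2}.

\end{document}
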